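# Generalization Bounds for Heavy-Tailed SDEs with Nearly Isotropic Noise: The Reduced Dimension Is $d/\log(1/\varepsilon)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Dupuis and Şimşekli (2024) bounded the generalization gap of gradient dynamics with rotation-invariant $\alpha$-stable noise in terms of the ratio $d^{1-\alpha/2}/\sigma^\alpha$, where $d$ is the dimension and $\sigma$ the noise scale. We determine how far this dimension factor can be lowered. The answer depends on how exactly the noise is isotropic. If its characteristic exponent is within relative error $\varepsilon$ of $\|\xi\|^\alpha$, the worst-case gap is governed by the same ratio, with $d$ replaced by $1+d/\log(1/\varepsilon)$. Our lower and upper bounds match up to constants for $\varepsilon\le d^{-6}$, and up to a factor $O(\sqrt{\log d})$ otherwise. In particular, dimension-free generalization is guaranteed if and only if $\varepsilon$ is exponentially small in $d$. At any coarser precision, there is a noise under which training on a linear loss memorizes random labels in high dimension, at any fixed noise scale.

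## 1. Introduction

Let $\mu_z$ be a distribution on a data space $\mathcal Z$, let $\ell:\mathbb R^d\times\mathcal Z\to\mathbb R_+$ be a loss, and let $S=(z_1,\dots,z_n)\sim\mu_z^{\otimes n}$. Training uses a differentiable surrogate $f$. We write

$$L(w):=\mathbb E_z\,\ell(w,z),\qquad \widehat L_S(w):=\frac1n\sum_{i=1}^n\ell(w,z_i),\qquad \widehat F_S(w):=\frac1n\sum_{i=1}^n f(w,z_i).$$

The algorithm returns the value at time $T$ of the stochastic differential equation (SDE)

$$dW_t^S=-\nabla\widehat F_S(W_t^S)\,dt-\eta W_t^S\,dt+\sigma\,dL_t^\alpha, \tag{1}$$

where $\eta\ge0$, $\sigma>0$, and $L^\alpha_t$ is a symmetric stable Lévy process with tail index $\alpha\in(1,2)$. Let $U$ denote the randomness of the algorithm. Our object is the generalization gap

$$G_S(T):=\mathbb E_U\,G_S(W_T^S),\qquad G_S(w):=L(w)-\widehat L_S(w).$$

For rotation-invariant noise, Dupuis and Şimşekli (2024, Theorem 4.4) proved a high-probability bound whose main term is of order

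$$\sqrt{\frac{(d/R^2)^{1-\alpha/2}}{n\sigma^\alpha}\,I(T,S)},\qquad I(T,S):=\int_0^T\mathbb E_U\|\nabla\widehat F_S(W_t^S)\|^2dt. \tag{2}$$

Here $R$ is an unknown constant supplied by an assumption on the law of $W^S_t$. They call $d/R^2$ the reduced dimension, and use it to predict when heavy tails help or hurt.

We ask whether the dimension has to appear. We allow the noise to deviate slightly from rotation invariance, for two reasons.

1. The factor $d^{1-\alpha/2}$ in (2) is computed from the total mass and second moments of the jump directions. It is natural to ask how much more symmetry is needed to improve it.
2. Stable noise often has finitely many jump directions. This happens when it is injected into the outputs of a linear model on a fixed set of inputs, or simulated from a discrete spectral measure.

For Gaussian noise, such deviations do not matter: a relative error $\varepsilon$ in the covariance costs a factor $1/(1-\varepsilon)$ in Girsanov's bound. For stable noise, we show that even an error of $e^{-\sqrt d}$ costs a power of $d$.

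**Related work.** The proof of (2) extends the entropy-flow analysis of Mou et al. (2018). The method was later applied to Markov algorithms (Dupuis et al., 2025a) and to Rényi privacy (Dupuis et al., 2025b), where the factor $d^{1-\alpha/2}/R^{2-\alpha}$ appears again. Raj et al. (2023a) obtained stability bounds with a larger power of $d$. Raj et al. (2023b) proved stability lower bounds for least squares that are tight in the tail index. We know of no earlier result relating the dimension factor to the precision of isotropy.

In probability, Byczkowski et al. (1993) and Nolan (2010) approximated stable densities in fixed dimension. In infinite dimension, the admissible translates of a stable measure are known to depend strongly on its spectral measure (Zinn, 1975; Marques and Cambanis, 1989). Our results are a quantitative counterpart of that fact. Our examples also use the compressibility of heavy-tailed sequences (see Gribonval et al., 2012).

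**Contributions.** Let $d_\varepsilon:=1+d/\log(1/\varepsilon)$, with $d_\varepsilon:=1$ when $\varepsilon=0$.

- We prove a lower bound for *every* stable noise with $N$ jump directions, with reduced dimension $1+d/\log(eN/d)$. It yields $\varepsilon$-isotropic examples with reduced dimension $d_\varepsilon$.
- We prove a high-probability upper bound for *every* $\varepsilon$-isotropic noise and all smooth, possibly non-convex, surrogates. For $\varepsilon\le d^{-6}$, it has the same reduced dimension $d_\varepsilon$. It contains no constant like $R$.
- We deduce that $\varepsilon=e^{-\Theta(d)}$ is the threshold for dimension-free generalization, and we obtain a phase transition in $\alpha$ from matching bounds.

The proofs are given in the appendix.

## 2. Technical Background

Throughout, $d\ge2$ and $\beta:=2/\alpha-1\in(0,1)$. The positive constants $c,C$, and those hidden in $\asymp$, depend only on $\alpha$. We write $B$ for the Euclidean unit ball and $\omega$ for a uniform point of the unit sphere.

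### 2.1. Stable processes and approximate isotropy

Set $X:=L_1^\alpha$. There is a finite symmetric measure $\lambda$ on the unit sphere, the *spectral measure*, such that

$$\mathbb E\,e^{i\xi\cdot L_t^\alpha}=e^{-t\psi(\xi)},\qquad \psi(\xi)=\int|\xi\cdot\theta|^\alpha\,d\lambda(\theta).$$

**Definition 2.1.** For $\varepsilon\in[0,1/2]$, the noise is *$\varepsilon$-isotropic* if $|\psi(\xi)-1|\le\varepsilon$ for all unit vectors $\xi$. It has *$N$ directions* if $\lambda$ is carried by at most $N$ antipodal pairs.

The noise in (2) corresponds to $\varepsilon=0$. For general $\varepsilon$, every one-dimensional projection has the same law as in that case, up to a scale factor in $[1-\varepsilon,1+\varepsilon]$. The following is a weak form of a theorem of Figiel et al. (1977).

**Lemma 2.2.** For every $\varepsilon\in(0,1/2]$, there is an $\varepsilon$-isotropic noise with $N\le Cd/\varepsilon^3$ directions.

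Let $\theta$ have law $\lambda/|\lambda|$, where $|\lambda|$ is the total mass. Let $(\Gamma_i)$ be the arrival times of a unit-rate Poisson process. For a nonzero square-integrable real variable $\varrho$, the LePage representation (Samorodnitsky and Taqqu, 1994) states that

$$X\overset{d}{=}a\sum_{i\ge1}\Gamma_i^{-1/\alpha}\varrho_i\theta_i,\qquad a^\alpha=\frac{c_\alpha|\lambda|}{\mathbb E|\varrho|^\alpha}. \tag{3}$$

Here the $\varrho_i$ and $\theta_i$ are mutually independent copies of $\varrho$ and $\theta$, independent of $(\Gamma_i)$, and $c_\alpha>0$ depends only on $\alpha$.

We use three choices: $\varrho=\sqrt d$, $\varrho\sim\mathcal N(0,d)$, and $\varrho=\chi$, the norm of a standard Gaussian vector in $\mathbb R^d$. Since $\mathbb E\psi(\omega)=|\lambda|\,\mathbb E|\omega_1|^\alpha\asymp|\lambda|d^{-\alpha/2}$, each choice gives $a^\alpha\asymp\mathbb E\psi(\omega)$. For $\varepsilon$-isotropic noise, we therefore have $|\lambda|\asymp d^{\alpha/2}$ and $a\asymp1$.

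### 2.2. PAC-Bayesian bounds

For an $s^2$-subgaussian loss, Dupuis and Şimşekli (2024, Appendix B) show that $\mathbb E_S\exp(nG_S(w)^2/(4s^2))\le3$ for every $w$. Fix a data-independent prior $\pi$. By Markov's inequality and the Donsker–Varadhan formula, with probability at least $1-\zeta$ over $S$, all distributions $\rho$ satisfy

$$\mathbb E_{w\sim\rho}\,G_S(w)^2\le4s^2\,\frac{\mathrm{KL}(\rho\|\pi)+\log(3/\zeta)}{n}. \tag{4}$$

Below, the KL divergence and the total variation distance (TV) between random vectors refer to their laws.

## 3. Main Assumptions

The initial point $W_0$ is independent of the data and of the noise. The upper bound uses two assumptions on the problem.

**Assumption 3.1.** For every $w$, the variable $\ell(w,z)$, with $z\sim\mu_z$, is $s^2$-subgaussian.

**Assumption 3.2.** For some finite $M$ and every $z$, the map $\nabla_wf(\cdot,z)$ is $M$-Lipschitz.

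The second assumption only makes (1) well posed, and $M$ enters no bound.

The lower bounds use classification with random labels. The data are $z=(x,y)$, with $y$ uniform on $\{-1,1\}$ and independent of $x$. For a slope $\kappa>0$ and a classifier $\phi$ with values in $\{-1,1\}$, we take

$$f(w,z)=-\kappa\,y\,w\cdot x,\qquad \ell(w,z)=\mathbf 1\{\phi(w,x)\ne y\}. \tag{5}$$

The map $\phi$ may depend on the parameters of the problem, including $n$, but not on $S$. Assumptions 3.1 and 3.2 hold, and $L\equiv1/2$. For the lower bounds only, we also assume the following.

**Assumption 3.3.** We have $0<\psi\le2$ on the unit sphere. Moreover, either $W_0=0$, or $\eta T\ge1$ and $W_0\overset d=\sigma(\alpha\eta)^{-1/\alpha}X$.

The second option is the stationary heavy-tailed initialization suggested by Dupuis and Şimşekli (2024).

## 4. Generalization Bounds under Approximate Isotropy

Let $T_\eta:=\min(T,1/\eta)$. All our results are stated through the function

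$$K(D):=\frac{D^\beta\,T_\eta^{1-\beta}}{\sigma^2}=T_\eta^{1-\beta}\left(\frac{D^{1-\alpha/2}}{\sigma^\alpha}\right)^{2/\alpha}. \tag{6}$$

The ratio in parentheses is the one in (2), with reduced dimension $D$.

### 4.1. Warm-up: an explicit classifier that memorizes

Most of the norm of $X$ comes from a few large jumps. If there are few possible directions, sparse regression can remove these jumps and expose the data. Let $P$ be the convex hull of the support of $\lambda$, and let $\Pi_Q$ be the Euclidean projection onto a closed convex set $Q$.

**Proposition 4.1.** Suppose that Assumption 3.3 holds and that the noise has $N$ directions. Take $x\sim\mathcal N(0,I_d/d)$ in (5). For every $\delta>0$, there is a constant $C_{\alpha,\delta}$ with the following property. If

$$\min\Big\{d,\ \kappa\sqrt{K\big(d/\log(2N)\big)}\Big\}\ge C_{\alpha,\delta}\,n,$$

then there are a dilate $Q$ of $P$ and a vector $b$ such that the classifier

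$$\phi(w,x)=\operatorname{sign}\big(x\cdot(w+b-\Pi_Q(w+b))\big)$$

has expected training error at most $\delta$. Hence $\mathbb E_SG_S(T)\ge1/2-\delta$.

This classifier is linear in $x$. Its weights are the residual of one constrained Lasso problem.

### 4.2. The lower bound

The next theorem also covers small gaps and has the optimal dependence on $N$.

**Theorem 4.2.** Suppose that Assumption 3.3 holds. Set $D:=1+d/\log(eN/d)$ if the noise has $N<\infty$ directions, and $D:=1$ otherwise. Take $x$ uniform in $B$ in (5). For all $n\ge1$ and $\kappa>0$, there is a classifier $\phi$ such that

$$\mathbb E_SG_S(T)\ge c\,\min\Big\{1,\ \sqrt{\frac dn},\ \frac\kappa n\sqrt{K(D)}\Big\}.$$

In particular, for every $\varepsilon\in[0,1/2]$, this inequality holds with $D=d_\varepsilon$ for some $\varepsilon$-isotropic noise.

The proof shows that half of the mass of $W_T^S$ lies in a set of small volume. By a rearrangement inequality, such a distribution is sensitive to a translation in a random direction.

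### 4.3. A matching upper bound

We measure the gradient by its largest average over a final time window:

$$H(T,S):=\sup_{0<\tau\le T}\ \frac1\tau\int_{T-\tau}^T\mathbb E_U\|\nabla\widehat F_S(W_t^S)\|^2dt.$$

If $f$ is $\kappa$-Lipschitz, then $H(T,S)\le\kappa^2$. In both examples above, $H(T,S)=I(T,S)/T$ and $\mathbb E_SH(T,S)\le\kappa^2/n$.

**Theorem 4.3.** Suppose that Assumptions 3.1 and 3.2 hold and that the noise is $\varepsilon$-isotropic. Set $D:=d_\varepsilon$ if $\varepsilon\le d^{-6}$, and $D:=d$ otherwise. With probability at least $1-\zeta$ over $S$,

$$G_S(T)\le Cs\sqrt{\frac{K(D)\,H(T,S)+\log(6/\zeta)}{n}}.$$

The difficulty is that $\varepsilon$-isotropy only constrains one-dimensional projections, and $\lambda$ may be singular. We show that all but about $d_\varepsilon$ terms of the series (3) can nevertheless be replaced by isotropic Gaussian vectors, at a small cost in total variation. These Gaussian terms then hide the drift.

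## 5. Quantitative Analysis

**Worst-case rate.** Fix $T,\sigma,\eta$ and $\bar H>0$, and let $W_0=0$. Let $\mathcal G(n,d,\varepsilon)$ be the supremum of $\mathbb E_SG_S(T)$ over all $\varepsilon$-isotropic noises and all problems that satisfy $\ell\in[0,1]$, Assumption 3.2, and $\mathbb E_SH(T,S)\le\bar H$.

**Corollary 5.1.** Suppose that $1\le K(d_\varepsilon)\bar H\le\min(n,d)$. If $\varepsilon\le d^{-6}$, then

$$\mathcal G(n,d,\varepsilon)\asymp\Big(1+\frac d{\log(1/\varepsilon)}\Big)^{\frac1\alpha-\frac12}\ \frac{T_\eta^{1-1/\alpha}}\sigma\sqrt{\frac{\bar H}n}.$$

If $\varepsilon>d^{-6}$, the lower bound is unchanged, and the upper bound is multiplied by $\log(1/\varepsilon)^{\beta/2}\le\sqrt{6\log d}$.

**Corollary 5.2.** Let $\varepsilon_d\in[0,1/2]$ be any sequence. If $\varepsilon_d\le e^{-\gamma d}$ for some $\gamma>0$ and all $d$, then $\sup_d\mathcal G(n,d,\varepsilon_d)=O(n^{-1/2})$. Otherwise, $\sup_d\mathcal G(n,d,\varepsilon_d)\ge1/2$ for every $n$.

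**Phase transition.** Compare two tail indices $\alpha<\alpha'$ at equal $\sigma$, in the range where Corollary 5.1 is sharp for both. Up to constants depending on $\alpha$ and $\alpha'$, the ratio of their worst-case gaps is

$$(d_\varepsilon/T_\eta)^{1/\alpha-1/\alpha'}.$$

This gives two regimes:

- If $d_\varepsilon\ll T_\eta$, heavier tails reduce the worst-case gap.
- If $d_\varepsilon\gg T_\eta$, heavier tails increase it.

Raising the dimension thus turns heavy tails from helpful to harmful, as predicted from (2). Here the transition follows from matching bounds, and its location does not depend on $\sigma$. Like any comparison at equal $\sigma$, it depends on the unit of time.

**Comparison with existing works.** For exactly isotropic noise, Theorem 4.3 removes $d$ and $R$ from (2), at the price of using $H(T,S)$ instead of $I(T,S)$. It is uniform in time when $\eta>0$ and $f$ is Lipschitz.

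For any fixed $\varepsilon>0$, the factor $d^{1-\alpha/2}$ cannot be lowered: with the other parameters fixed, keeping the gap small requires $\sigma^\alpha\gtrsim d^{1-\alpha/2}$. At fixed $\sigma$, the gap even grows like $d^{1/\alpha-1/2}$, faster than the $d^{1/2-\alpha/4}$ of (2). So (2), with $R$ independent of $d$, does not extend to nearly isotropic noise. This does not contradict the original theorem, which concerns $\varepsilon=0$.

## 6. Conclusion

The reduced dimension of a heavy-tailed SDE is set by the precision of its rotational symmetry, and it is bounded in the worst case only when that precision is exponential. Two questions remain open. For $d^{-6}<\varepsilon\ll1$, our bounds differ by the factor $\log(1/\varepsilon)^{\beta/2}$. Also, our examples use a surrogate different from the evaluation loss, as (2) permits. We have not proved the lower bound for $f=\ell$.

---

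**Organization of the appendix.** Appendix A proves Lemma 2.2 and the lower bounds. Appendix B proves Theorem 4.3. Appendix C proves the corollaries.

## A. Proofs of the lower bounds

### A.1. Proof of Lemma 2.2

Let $g_1,\dots,g_N$ be independent standard Gaussian vectors. Set

$$\psi(\xi):=\frac{\sum_{j\le N}|\xi\cdot g_j|^\alpha}{N\,\mathbb E|\mathcal N(0,1)|^\alpha},$$

which is the exponent of a noise with $N$ directions.

Let $t:=\varepsilon/7$. For a fixed unit vector $\xi$, Bernstein's inequality gives $\mathbb P(|\psi(\xi)-1|>t)\le2e^{-cNt^2}$. The sphere has a $t$-net with at most $(3/t)^d$ points. For $N=\lceil Cd/t^3\rceil$, some realization therefore satisfies $|\psi^{1/\alpha}-1|\le t$ on the whole net.

Since $\psi^{1/\alpha}$ is a seminorm, its maximum on the sphere is at most $(1+t)/(1-t)\le1+3t$. Its minimum is at least $1-t-t(1+3t)\ge1-3t$. Hence $|\psi-1|\le7t$ on the sphere. ∎

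### A.2. Separating large and small jumps

For the surrogate (5), equation (1) is linear. Under Assumption 3.3, its solution is

$$W_T^S=h\sum_{i=1}^ny_ix_i+\sigma_TX,\qquad h=\frac\kappa n\int_0^Te^{-\eta t}dt\ge\frac{\kappa T_\eta}{en},\qquad0<\sigma_T\le\sigma T_\eta^{1/\alpha},$$

where $X$ now denotes a copy of $L_1^\alpha$ independent of $S$.

Let $Y:=W_T^S-hy_1x_1$, which is independent of $(x_1,y_1)$. By exchangeability, the expected training error is

$$\mathbb P\big(\phi(Y+hy_1x_1,x_1)\ne y_1\big).$$

For $k>0$, set $r_k:=\sigma_T\sqrt{d\,k^{-\beta}}$. Since $1-1/\alpha=(1-\beta)/2$, we have

$$\frac{h\sqrt d}{r_k}\ge\frac{\kappa}{en}\sqrt{K(k)}. \tag{7}$$

**Lemma A.1.** Suppose that $\mathbb E\|x\|^2\le1$. For $k>0$ and $u\ge1$, with probability at least $1-C/u$,

$$Y\in u\,r_k\sqrt k\,P+u\,(r_k+h\sqrt n)\,B.$$

*Proof.* Use (3) with $\varrho=\sqrt d$; Assumption 3.3 gives $a\le C$. The terms of $\sigma_TX$ with $\Gamma_i\le k$ sum to a point of $\Theta P$, where

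$$\Theta:=\sigma_Ta\sqrt d\sum_{\Gamma_i\le k}\Gamma_i^{-1/\alpha},\qquad \mathbb E\Theta=\sigma_Ta\sqrt d\int_0^kt^{-1/\alpha}dt\le Cr_k\sqrt k.$$

Given $(\Gamma_i)$, the remaining terms are independent and centered. Their sum therefore has mean squared norm $\sigma_T^2a^2d\int_k^\infty t^{-2/\alpha}dt\le Cr_k^2$. Finally, $\mathbb E\|h\sum_{i\ge2}y_ix_i\|^2\le h^2n$. Apply Markov's inequality to the three parts. ∎

### A.3. Proof of Proposition 4.1

Let $k:=d/\log(2N)$, and let $u\ge1$ be chosen later. Set $Q:=ur_k\sqrt kP$ and $t:=u^2r_k/\sqrt d$. For now, draw $b\sim\mathcal N(0,t^2I_d)$ independently of everything else.

Write $\bar x:=y_1x_1\sim\mathcal N(0,I_d/d)$ and $V:=Y+b$. The margin of the first training point is

$$h\|\bar x\|^2+\underbrace{\bar x\cdot(V-\Pi_QV)}_{=:E_1}-\underbrace{\bar x\cdot\big(\Pi_Q(V+h\bar x)-\Pi_QV\big)}_{=:E_2}.$$

*The term $E_2$.* Projections onto convex sets are monotone, so $E_2\ge0$. Write $b+h\bar x=t_1g$, where $t_1^2=t^2+h^2/d$ and $g$ is standard Gaussian. Then $\mathbb E[\bar x\mid Y,g]=hg/(dt_1)$ and $\mathbb E[\bar x\cdot\Pi_QV]=0$. Since $P$ is the convex hull of at most $2N$ unit vectors,

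$$\mathbb EE_2=\frac h{dt_1}\mathbb E\big[g\cdot\Pi_Q(Y+t_1g)\big]\le\frac h{dt}\,ur_k\sqrt k\,\sqrt{2\log(2N)}=\frac{\sqrt2\,h}u.$$

Thus $E_2<h/4$ with probability at least $1-C/u$.

*The term $E_1$.* Given $V$, it is centered Gaussian with variance $\operatorname{dist}(V,Q)^2/d$. We use Lemma A.1 and $\mathbb E\|b\|\le u^2r_k$. With probability at least $1-C/u$,

$$|E_1|\le u\,\frac{2u^3r_k+uh\sqrt n}{\sqrt d}.$$

By (7) and the hypothesis, this is less than $h/4$ once $C_{\alpha,\delta}$ is large in terms of $u$.

Chebyshev's inequality gives $\mathbb P(\|\bar x\|^2<1/2)\le8/d$. The margin is therefore positive with probability at least $1-C/u-8/d$. Choose $u$, and then $C_{\alpha,\delta}$, so that this is at least $1-\delta$. By averaging, some deterministic $b$ does at least as well. ∎

### A.4. Proof of Theorem 4.2

*Step 1: a set of small volume.* Let $k:=\max(1,\lfloor D-1\rfloor)$, so that $k\ge D/3$. We claim that $\sqrt kP$ is covered by at most $e^{3d}$ unit balls. For $k=1$, this holds because $P\subset B$.

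For $k\ge2$, we use Maurey's argument (Pisier, 1981). Positivity of $\psi$ forces $N\ge d$, so $k\le d/\log(eN/d)\le d\le N$. Each point of $P$ is the mean of a random atom of $\lambda$. The average of $k$ independent copies of that atom is within $k^{-1/2}$ of the point in root mean square. There are at most $\binom{2N+k-1}k\le(3eN/k)^k$ possible averages, and

$$k\log\frac{3eN}k=k\log3+k\log\frac{eN}d+k\log\frac dk\le d\Big(\log3+1+\frac1e\Big)\le3d.$$

This proves the claim.

Now apply Lemma A.1 with $u$ a large constant. We obtain a set $\mathcal A$, a union of at most $e^{3d}$ balls of radius $u(2r_k+h\sqrt n)$, such that

$$\mathbb P(Y\in\mathcal A)\ge\tfrac12,\qquad|\mathcal A|\le|r_*B|,\qquad r_*:=e^3u\,(2r_k+h\sqrt n).$$

Here $|\cdot|$ denotes volume.

*Step 2: the classifier.* Since $\psi>0$ on the sphere, $Y$ has a density $p$. Let $\phi(w,x)=1$ if $p(w-hx)\ge p(w+hx)$, and $\phi(w,x)=-1$ otherwise. This is the Bayes test for $y_1$ given $(W_T^S,x_1)$. With $E_v:=\{p>v\}$, we get

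$$\mathbb E_SG_S(T)=\frac12\,\mathbb E_x\mathrm{TV}(Y,Y+2hx)=\frac12\int_0^\infty\mathbb E_x\big|E_v\setminus(E_v+2hx)\big|\,dv. \tag{8}$$

*Step 3: rearrangement.* Call a level $v$ good if $|E_v|\le|2r_*B|$. At every other level, $|E_v\cap\mathcal A|\le2^{-d}|E_v|$. Since $\int_0^\infty|E_v|\,dv=1$,

$$\frac12\le\int_0^\infty|E_v\cap\mathcal A|\,dv\le\int_{\rm good}|E_v|\,dv+2^{-d},\qquad\text{so}\qquad\int_{\rm good}|E_v|\,dv\ge\frac14.$$

The vector $2hx$ is uniform in a centered ball. By Riesz's rearrangement inequality (Lieb and Loss, 2001, Theorem 3.7), balls maximize $\mathbb E_x|E\cap(E+2hx)|$ among sets $E$ of a given volume.

Let $\upsilon$ be the first coordinate of an independent uniform point of $B$. A ball of radius $r$ meets its translate by $2hx$ in two caps. The fraction of its volume outside the translate is thus $\mathbb P(r|\upsilon|\le h\|x\|\mid x)$.

The density of $\upsilon$ is even and unimodal, and its variance is $1/(d+2)$. Chebyshev's inequality and concavity give $\mathbb P(|\upsilon|\le t)\ge\frac34\min(1,t\sqrt d/2)$. Also $\mathbb P(\|x\|\ge1/2)\ge3/4$. Every good level therefore satisfies

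$$\mathbb E_x\big|E_v\setminus(E_v+2hx)\big|\ge c\,|E_v|\min\big(1,h\sqrt d/r_*\big).$$

Insert this in (8), and use $h\sqrt d/r_*\ge c\min(h\sqrt d/r_k,\sqrt{d/n})$ together with (7). This proves the inequality.

For the last assertion, take the isotropic noise if $\varepsilon=0$. Otherwise take the noise of Lemma 2.2, for which $\log(eN/d)\le C\log(1/\varepsilon)$. ∎

## B. Proof of Theorem 4.3

Throughout this appendix, the noise is $\varepsilon$-isotropic. For a random vector $Y$, define

$$J(Y):=\sup_{h\ne0}\frac{\mathrm{KL}(Y+h\,\|\,Y)}{\|h\|^2}.$$

If $Y$ is conditionally Gaussian with covariance $\Sigma$, joint convexity of KL gives $J(Y)\le\frac12\|\mathbb E\Sigma^{-1}\|_{\rm op}$. Adding an independent vector cannot increase $J$.

### B.1. A first estimate in terms of $d$

**Lemma B.1.** The law of $X$ is a mixture of laws $\mathcal N(0,\Sigma)$, where $\Sigma$ is almost surely invertible and $\mathbb E\Sigma^{-1}\preceq Cd^\beta I_d$. In particular, $J(X)\le Cd^\beta$.

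*Proof.* Using (3) with $\varrho\sim\mathcal N(0,d)$, we may take $\Sigma=a^2d\sum_i\Gamma_i^{-2/\alpha}\theta_i\theta_i^\top$. By Jensen's inequality, for every $y$,

$$\mathbb E(\theta\cdot y)^2\ge(\psi(y)/|\lambda|)^{2/\alpha}\ge q\|y\|^2,\qquad q:=c/d.$$

Fix a unit vector $h$. We expand it by the randomized Kaczmarz iteration (Strohmer and Vershynin, 2009):

$$h_0:=h,\qquad u_i:=\theta_i\cdot h_{i-1},\qquad h_i:=h_{i-1}-u_i\theta_i.$$

Then $\|h_i\|^2=\|h_{i-1}\|^2-u_i^2$, so $\mathbb E\|h_i\|^2\le(1-q)^i$. Hence $h=\sum_iu_i\theta_i$ almost surely. Applied to a basis, this shows that $\Sigma$ is invertible.

By Cauchy–Schwarz, $(h\cdot y)^2\le y^\top\Sigma y\,\sum_iu_i^2\Gamma_i^{2/\alpha}/(a^2d)$ for all $y$. Take $y=\Sigma^{-1}h$, and use independence and $\mathbb E\Gamma_i^{2/\alpha}\le2i^{2/\alpha}$. This gives

$$\mathbb E\,h^\top\Sigma^{-1}h\le\frac Cd\sum_ii^{2/\alpha}\,\mathbb Eu_i^2.$$

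The numbers $\mathbb Eu_i^2$ form a probability distribution whose mass beyond $i$ is at most $(1-q)^i$. Comparison with a geometric law bounds the sum by $Cq^{-2/\alpha}$, which proves the lemma. ∎

### B.2. Replacing one jump by a Gaussian vector

Let $c_0:=1-\alpha/2$ and $A:=3/c_0$. We first turn the condition on $\psi$ into a bound on all even moments of the angle between two jumps. The use of spherical harmonics follows the lower bounds for zonotopes of Bourgain et al. (1989).

**Lemma B.2.** If $\theta'$ is an independent copy of $\theta$, then for every $l\ge1$,

$$\mathbb E(\theta\cdot\theta')^{2l}-\mathbb E\omega_1^{2l}\le16\,\varepsilon^2A^{2l}.$$

*Proof.* Let $(\mathsf Y_{j,r})_r$ be a real orthonormal basis of the spherical harmonics of degree $2j$, for the uniform probability measure. We use the Funk–Hecke formula for the cosine transform (Rubin, 2015). For $b>0$ and unit $x$, it reads

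$$\mathbb E\big[|x\cdot\omega|^b\,\mathsf Y_{j,r}(\omega)\big]=\mathbb E|\omega_1|^b\;m_j(b)\,\mathsf Y_{j,r}(x),\qquad m_j(b):=\prod_{i=0}^{j-1}\frac{b-2i}{d+b+2i}.$$

Set $w_j:=\sum_r(\mathbb E\mathsf Y_{j,r}(\theta))^2$. On the sphere, the function $\psi/\mathbb E\psi(\omega)$ is within $4\varepsilon$ of $1$, and its coefficient on $\mathsf Y_{j,r}$ is $m_j(\alpha)\mathbb E\mathsf Y_{j,r}(\theta)$. Bessel's inequality gives

$$\sum_{j\ge1}m_j(\alpha)^2w_j\le16\varepsilon^2. \tag{9}$$

Expanding the polynomial kernel $(x\cdot x')^{2l}$ in the same basis gives

$$\mathbb E(\theta\cdot\theta')^{2l}-\mathbb E\omega_1^{2l}=\mathbb E\omega_1^{2l}\sum_{j=1}^lm_j(2l)\,w_j. \tag{10}$$

We compare the coefficients in (9) and (10). For $j\le l$, we have $\mathbb E\omega_1^{2l}\le\mathbb E\omega_1^{2j}=\prod_{i<j}\frac{2i+1}{d+2i}$. Therefore

$$\frac{\mathbb E\omega_1^{2l}\;m_j(2l)}{m_j(\alpha)^2}\le\prod_{i=0}^{j-1}\frac{(2i+1)(2l-2i)}{(\alpha-2i)^2}\cdot\frac{(d+\alpha+2i)^2}{(d+2i)(d+2l+2i)}.$$

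The second fraction is at most $2$, so the dimension cancels. Since $|\alpha-2i|\ge c_0(i+1)$ for all $i\ge0$, the first fraction is at most $4(l-i)/(c_0^2(i+1))$. The product is thus at most

$$(8/c_0^2)^j\binom lj\le(1+8/c_0^2)^l\le A^{2l}.$$

Combining this with (9) and (10) proves the lemma. ∎

**Lemma B.3.** Let $Z:=\chi\theta$, and let $g,g'$ be standard Gaussian vectors, with $\chi,\theta,g,g'$ independent. If $0<u\le1/(2Ad_\varepsilon)$, then

$$\mathrm{TV}\big(g+\sqrt uZ,\ g+\sqrt u\,g'\big)\le4A\sqrt\varepsilon\,d\,u.$$

*Proof.* We use the second-moment method for Gaussian mixtures (Ingster and Suslina, 2003). Let $p_1,p_2$ be the two densities, and let $\varphi$ be the standard Gaussian density. We have $\int\varphi(x-y)\varphi(x-y')\varphi(x)^{-1}dx=e^{y\cdot y'}$. Moreover, $Z\cdot g'$ and $g\cdot g'$ both have the law of $\chi\chi'\omega_1$. With an independent copy $Z'=\chi'\theta'$, Cauchy–Schwarz gives

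$$4\,\mathrm{TV}^2\le\int\frac{(p_1-p_2)^2}\varphi=\mathbb Ee^{uZ\cdot Z'}-\mathbb Ee^{u\chi\chi'\omega_1}.$$

The variable $V:=(\chi^2+\chi'^2)/2\ge\chi\chi'$ has the $\mathrm{Gamma}(d,1)$ law. As $u<1$, both exponentials can be expanded in power series. Odd terms vanish by symmetry, and Lemma B.2 bounds the even ones. With $t:=Au\le1/2$,

$$4\,\mathrm{TV}^2\le16\varepsilon^2\,\mathbb E[\cosh(tV)-1]\le8\varepsilon^2t^2\,\mathbb E[V^2e^{tV}]=\frac{8\varepsilon^2t^2d(d+1)}{(1-t)^{d+2}}\le64\,\varepsilon^2t^2d^2e^{2td}.$$

This settles the case $\varepsilon=0$. For $\varepsilon>0$, conclude with $2td\le d/d_\varepsilon\le\log(1/\varepsilon)$. ∎

### B.3. Replacing all small jumps

**Lemma B.4.** There is a random vector $\widetilde X$ such that

$$\mathrm{TV}(X,\widetilde X)\le C\sqrt\varepsilon\,d\log(2d),\qquad J(\widetilde X)\le C\,d_\varepsilon^{\,\beta}.$$

*Proof.* Write $X\overset d=X'+X''$, where $X',X''$ are independent copies of $2^{-1/\alpha}X$. By (3) with $\varrho=\chi$, we may take

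$$X'=\sum_ir_iZ_i,\qquad r_i=a\Gamma_i^{-1/\alpha},\qquad a\asymp1,$$

where the $Z_i$ are independent copies of $Z$. By Lemma B.1, $X''$ is conditionally Gaussian with some covariance $\Sigma''$. The least eigenvalue $v$ of $\Sigma''$ satisfies $\mathbb E[1/v]\le\mathbb E\operatorname{tr}(\Sigma''^{-1})\le Cd^2$.

*Choice of the cut-off.* Let $k$ be the smallest integer such that $k\ge128Ad_\varepsilon$ and $i/2\le\Gamma_i\le2i$ for all $i\ge k$. By Chernoff's bound, $\mathbb P(\Gamma_i\notin[i/2,2i])\le2e^{-ci}$, so $\mathbb Ek\le Cd_\varepsilon$. For $i\ge k$,

$$r_i^2\le a^2(i/2)^{-2/\alpha},\qquad V_i:=\sum_{l>i}r_l^2\ge a^2\,i\,(4i)^{-2/\alpha}.$$

Consequently,

$$u_i:=\frac{r_i^2}{v+V_i}\le\min\Big(\frac{64}i,\ \frac{C\,i^{-1-\beta}}v\Big),\qquad\text{and so}\qquad u_i\le\frac1{2Ad_\varepsilon}. \tag{11}$$

*Lindeberg replacement.* Take independent standard Gaussian vectors $g_l$, and set

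$$X^{(i)}:=X''+\sum_{l\le i}r_lZ_l+\sum_{l>i}r_lg_l,\qquad\widetilde X:=X^{(k-1)}.$$

Condition on $(\Gamma_l)$ and $\Sigma''$, and let $i\ge k$. The laws of $X^{(i)}$ and $X^{(i-1)}$ are obtained by adding a common independent vector to

$$\sqrt{v+V_i}\,\big(g+\sqrt{u_i}Z_i\big)\qquad\text{and}\qquad\sqrt{v+V_i}\,\big(g+\sqrt{u_i}g_i\big),$$

respectively. By Lemma B.3, their TV distance is at most $4A\sqrt\varepsilon\,d\,u_i$.

Moreover, $X^{(i)}\to X'+X''$ in conditional $L^2$, and TV is lower semicontinuous under weak convergence. Summing over $i$ and removing the conditioning, we obtain

$$\mathrm{TV}(X,\widetilde X)\le4A\sqrt\varepsilon\,d\ \mathbb E\sum_{i\ge k}u_i.$$

Split the sum at $i=\lceil v^{-1/\beta}\rceil$. By (11), it is at most $C(1+\log(1+1/v))$. By Jensen's inequality, its mean is at most $C\log(2d)$.

*The bound on $J$.* Given $(\Gamma_l)$, the vector $\widetilde X$ has an independent summand with law $\mathcal N(0,V_kI_d)$. Hence $J(\widetilde X)\le\frac12\mathbb E[1/V_k]\le C\,\mathbb Ek^\beta\le Cd_\varepsilon^{\,\beta}$. ∎

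### B.4. From translations to the SDE

The drift depends on the past noise, so we hide the drift of each time block behind the noise of the next block. Postponing a shift in this way is in the spirit of Feldman et al. (2018).

Fix $S$ with $H:=H(T,S)<\infty$. Set $\tau_j:=2^{-j}T_\eta$, $t_0:=0$, and $t_j:=T-\tau_j$ for $j\ge1$. Define

$$\Delta_j:=-\int_{t_j}^{t_{j+1}}e^{-\eta(T-t)}\nabla\widehat F_S(W_t^S)\,dt,\qquad\sigma_jX_j:=\sigma\int_{t_j}^{t_{j+1}}e^{-\eta(T-t)}dL_t^\alpha,$$

where the scalars $\sigma_j$ are chosen so that the $X_j$ are independent copies of $X$. For $j\ge1$, we have $\sigma_j\ge\sigma e^{-1/2}\tau_{j+1}^{1/\alpha}$.

Cauchy–Schwarz gives $\mathbb E_U\|\Delta_j\|^2\le\tau_j^2H$ for all $j\ge0$. For $j=0$, this uses that the weight $e^{-\eta(T-t)}$ on $[0,T]$ has integral at most $T_\eta$ and is a mixture of indicators of final windows. Therefore

$$\frac{\mathbb E_U\|\Delta_{j-1}\|^2}{\sigma_j^2}\le C\,2^{-j(1-\beta)}K(1)\,H,\qquad j\ge1. \tag{12}$$

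Fix an integer $j_0\ge0$. For $1\le j\le j_0$, use fresh randomness to draw $\widetilde X_j$ given $X_j$, according to a maximal coupling of $X$ and $\widetilde X$. For $j>j_0$, let $\widetilde X_j:=X_j$. Set

$$Y_0:=e^{-\eta T}W_0+\sigma_0X_0,\qquad Y_j:=\sigma_j\widetilde X_j+\Delta_{j-1}\quad(j\ge1),\qquad\widetilde W:=\sum_{j\ge0}Y_j.$$

By variation of constants, $\widetilde W=W_T^S$ unless one of the $j_0$ couplings fails.

Let $\pi_{j_0}$ be the law of the same sum with every $\Delta_j$ replaced by zero. It does not depend on $S$, and its summands are independent. For $j\ge1$, the vector $\widetilde X_j$ is independent of $(Y_0,\dots,Y_{j-1},\Delta_{j-1})$. Data processing, the chain rule and convexity of KL thus give

$$\mathrm{KL}(\widetilde W\,\|\,\pi_{j_0})\le\sum_{j\ge1}J(\widetilde X_j)\,\frac{\mathbb E_U\|\Delta_{j-1}\|^2}{\sigma_j^2}. \tag{13}$$

First take $j_0=0$. Lemma B.1, (12) and (13) give

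$$\mathrm{KL}(W_T^S\,\|\,\pi_0)\le CK(d)H. \tag{14}$$

With (4) and Jensen's inequality, this proves the theorem for $D=d$.

Now suppose that $\varepsilon\le d^{-6}$, and take $j_0:=\lceil\log_2(d)/(1-\beta)\rceil$, so that $2^{-j_0(1-\beta)}d^\beta\le1$. Use Lemma B.4 for $j\le j_0$ and Lemma B.1 for $j>j_0$. We obtain

$$\mathrm{KL}(\widetilde W\,\|\,\pi_{j_0})\le CK(d_\varepsilon)H,\qquad\mathbb P(\widetilde W\ne W_T^S)\le C\sqrt\varepsilon\,d\log^2(2d)\le\frac Cd. \tag{15}$$

By Cauchy–Schwarz, with $S$ fixed,

$$G_S(T)\le\big(\mathbb E\,G_S(\widetilde W)^2\big)^{1/2}+\sqrt{C/d}\ \big(\mathbb E\,G_S(W_T^S)^2\big)^{1/2}.$$

Apply (4) to the priors $\pi_{j_0}$ and $\pi_0$, each with confidence parameter $\zeta/2$. Insert (14) and (15), and use $K(d)/d\le K(1)\le K(d_\varepsilon)$. This proves the theorem for $D=d_\varepsilon$. ∎

## C. Proofs of the corollaries

A loss with values in $[0,1]$ is subgaussian with $s=1/2$. Integrating the tail bound of Theorem 4.3 and applying Jensen's inequality gives, with $D$ as in that theorem,

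$$\mathcal G(n,d,\varepsilon)\le C\sqrt{\frac{K(D)\bar H+1}n}. \tag{16}$$

*Proof of Corollary 5.1.* The upper bounds follow from (16), from $K(d_\varepsilon)\bar H\ge1$, and, when $\varepsilon>d^{-6}$, from $d\le d_\varepsilon\log(1/\varepsilon)$.

For the lower bound, apply Theorem 4.2 with $\kappa:=\sqrt{n\bar H}$, so that $\mathbb E_SH(T,S)\le\bar H$. The third term in the minimum equals $\sqrt{K(d_\varepsilon)\bar H/n}$, and it is the smallest by hypothesis. ∎

*Proof of Corollary 5.2.* If $\varepsilon_d\le e^{-\gamma d}$, then $d_{\varepsilon_d}\le1+1/\gamma$, and $\varepsilon_d\le d^{-6}$ for all but finitely many $d$. So $D$ is bounded in $d$, and (16) gives the rate.

Otherwise, $\log(1/\varepsilon_d)/d\to0$ along a subsequence $d\to\infty$. Along it, the noises of Lemma 2.2 satisfy $d/\log(2N)\to\infty$. Fix $n$ and $\delta>0$, and take $\kappa:=\sqrt{n\bar H}$. Proposition 4.1 applies for large $d$ in the subsequence and gives $\mathcal G(n,d,\varepsilon_d)\ge1/2-\delta$. Let $\delta\to0$. ∎
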